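# Black-Box Covariate Adjustment under General Randomization Designs Motivated by Higher-Order Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adjustment by machine learning rests on sample splitting, which in the design-based framework has been justified one design at a time. Under a general design, the assignments in the training sample predict the remaining ones, and the usual estimator acquires a second-order bias. In this paper, motivated by Higher-Order Influence Functions (HOIF), we remove this bias under a single positivity condition: a set of units must be exponentially unlikely to be left entirely untreated. The condition covers biased-coin designs, the Gram–Schmidt Walk, and rerandomization with any symmetric criterion of acceptance probability $\exp\{-o(\sqrt n)\}$. This last threshold is sharp. Our estimator is exactly unbiased for every learner, and a consistent learner costs nothing to first order. We also find the efficiency bound for this form of adjustment. It is the Godambe–Joshi bound with the treatment probabilities conditioned on the training sample, and our estimator attains it. In particular, the classical oracle variance is attainable if and only if the training sample leaves the treatment probabilities asymptotically unchanged.

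**Keywords:** Covariate adjustment, Design-based inference, Higher-order influence functions, Sample splitting

## 1 Introduction

Baseline covariates can improve a randomized experiment at two stages. At the design stage they can be balanced by biased coins and minimization (Efron, 1971; Pocock and Simon, 1975), by rerandomization (Morgan and Rubin, 2012), or by the Gram–Schmidt Walk (Harshaw et al., 2024). At the analysis stage they can be used to predict the outcomes. Balancing makes the assignments dependent, whereas the theory of flexible adjustment needs them to be nearly independent.

For linear working models in completely randomized experiments (CRE), the admissible number of covariates has grown from fixed $p$ (Lin, 2013) through intermediate regimes (Lei and Ding, 2021) to $p=o(n)$ (Lu et al., 2025b). Zhao, Wang, Liu and Zhang (2024) showed that the recent proposals are all versions of one HOIF correction (Robins et al., 2008), and named designs beyond CRE as an open direction. Gu et al. (2025) carried the correction to covariate-adaptive randomization with a fixed number of strata, in the superpopulation framework.

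For general learners, the device is to fit the outcome model on data independent of the assignments at which it is evaluated (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018). Su et al. (2023) obtained the oracle variance in this way under Bernoulli assignment, and asked about more complicated designs. Lu et al. (2025a) constructed conditionally independent folds for Bernoulli, completely randomized and stratified experiments. An et al. (2026) and Chiba and Morikawa (2026) study cross-fitting in surveys. A general design need not split into conditionally independent parts, and the general-design theory of Chang (2023) concerns parametric working models of fixed dimension.

This leaves a basic question: *under which designs can one adjust with an arbitrary learner, and at what variance?*

### Main contributions and organization

1. We construct an estimator that is exactly unbiased for every learner and satisfies a finite-sample oracle inequality (Theorem 1). The only condition on the design is joint positivity. We assume no independence, mixing or concentration, and no bound on the covariance of the assignments.

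2. We derive the efficiency bound for such estimators and show that ours attains it (Theorem 2 and Proposition 1). This yields a necessary and sufficient condition for the classical oracle variance to be attainable (Theorem 3). When the condition holds for small training fractions, one can match the best member of any working model of metric entropy $o(n)$ (Corollary 1).

3. We show that the slack in our positivity condition cannot be enlarged. We also show that the condition cannot be replaced by independence of any order $o(n)$ (Proposition 2).

These results concern what is statistically attainable. The estimator is defined through finite-dimensional optimization problems that involve only the design, but we do not give a polynomial-time algorithm.

Section 2 gives the setup and Section 3 derives the estimator. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

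## 2 Notation and Basic Setup

### Notation

Products and quotients of vectors are taken entrywise. We write $\|a\|$ for the Euclidean norm, $\|a\|_M^2=a^\top Ma$, and $\mathbf I$ for the identity matrix. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. The constant $C_\eta$ depends only on $\eta$ and may change between lines. Unless stated otherwise, outcomes are fixed, and expectations refer to the assignment and the analyst's own randomization. We put $\mathsf{sd}(\hat\tau)=\{n\operatorname{var}(\hat\tau)\}^{1/2}$.

### Basic Setup

Let $t\in\{0,1\}^n$ be the assignment, $T=\{i:t_i=1\}$ and $\pi=\mathbb E t$. The *design* is the law of $t$. It is known, and may depend in any way on the covariates but not on the outcomes. Let $y$ be the vector of potential outcomes under treatment, of which we observe $y_T$. Like Zhao et al. (2024), we target the treatment-specific mean $\bar\tau=n^{-1}\sum_i y_i$ and take the outcomes to be bounded.

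**Assumption 1 (Joint positivity).** For some $\eta\in(0,1)$ and $\lambda\ge0$, we have $\min_i\pi_i\ge\eta$ and
$$\mathbb P(T\cap A=\emptyset)\le e^{\lambda}(1-\eta)^{|A|}\quad\text{for every }A\subseteq[n].$$

**Assumption 2 (Bounded outcomes).** $y\in[-B,B]^n$.

In asymptotic statements, $\eta$ and $B$ are fixed and $\lambda=o(\sqrt n)$, except in Proposition 2. For $\lambda=0$, Assumption 1 says that the control group is *spread* in the sense of Talagrand (2010).

**Example 1 (Sub-Gaussian designs).** Suppose that $\min_i\pi_i\ge c>0$ and $\mathbb E\exp\{v^\top(t-\pi)\}\le\exp(K^2\|v\|^2/2)$ for all $v$. Chernoff's bound gives $\mathbb P(T\cap A=\emptyset)\le\exp\{-c^2|A|/(2K^2)\}$, so Assumption 1 holds with $\lambda=0$. This covers Bernoulli, complete, stratified and matched-pair randomization (Appendix C). It also covers the Gram–Schmidt Walk with a fixed positive robustness parameter (Harshaw et al., 2024).

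**Example 2 (Rerandomization).** Condition a design from Example 1 on any event of probability at least $e^{-\lambda}$. Assumption 1 holds provided the marginal probabilities stay bounded away from zero. They equal $1/2$ when the design and the event are symmetric in the two arms.

**Example 3 (Biased coins).** If $\mathbb P(t_i=1\mid t_1,\dots,t_{i-1})\ge\eta$ for all $i$, then Assumption 1 holds with $\lambda=0$. The imbalance measure and the number of covariates are unrestricted.

For a fixed vector of predictions $f$, the oracle estimator is
$$\tilde\tau(f)=\frac1n\sum_{i=1}^n\Big\{f_i+\frac{t_i}{\pi_i}(y_i-f_i)\Big\}.$$
It is unbiased, and $\mathsf{sd}\{\tilde\tau(f)\}=n^{-1/2}\|y-f\|_\Omega$ with $\Omega=\operatorname{cov}(t/\pi)$. The unadjusted estimator is $\tilde\tau(0)$.

To learn $f$, the analyst fixes an integer $1\le k\le n/3$ and sets $\rho=k/n$. Independently of $t$, she draws $N$ uniformly from $\{k,\dots,2k-1\}$ and then a uniformly random set $J$ of $N$ units. We call $\mathcal P=(J,t_J)$ the *pilot*. It is a subsample drawn at the analysis stage and does not alter the experiment.

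A *learner* is any map from $(\mathcal P,y_{J\cap T})$ to a vector $\hat f\in[-B,B]^n$. It may use the covariates of all units. Its distance from a fixed vector $f$ is
$$r(f)=\big(n^{-1}\mathbb E\|\hat f-f\|^2\big)^{1/2}.$$
The vector $f$ need not be a correct regression function.

An *adjustment rule* is a possibly randomized function of $(t,J,y_T,\hat f)$. It sees the learner only through its output. Adapting two terms of Zhao et al. (2024), we call a rule

- *bias-free* if it has mean $\bar\tau$ for every $y\in[-B,B]^n$ and every learner;
- *error-free at level $\beta$* if, for every such $y$, its $\mathsf{sd}$ is at most $\beta$ when $\hat f\equiv y$.

The second property says that the rule profits from perfect predictions.

## 3 HOIF-Motivated Adjustment beyond CRE: Statistical Intuition

Once the pilot is seen, the treatment probabilities become
$$\pi^{\mathcal P}=\mathbb E(t\mid\mathcal P).$$
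A *working propensity* is any function $q$ of $\mathcal P$ with values in $[\eta/4,1]^n$. We measure its error by
$$\ell(q)=n^{-1}\mathbb E\|\pi^{\mathcal P}-q\|^2 .$$
Two choices matter: the marginal probabilities $\pi$, and the truncated conditional probabilities $q_i^*=\max(\pi_i^{\mathcal P},\eta/4)$. We call $\ell(\pi)$ the *leakage* of the design.

**Lemma 1.** *Under Assumption 1, $\ell(q^*)\le\rho+\lambda/n$. In Examples 1 and 2, $\ell(\pi)\le2K^2(2\rho+\lambda/n)$.*

Put $z=t/q-1$ and consider the augmented inverse probability weighted estimator
$$\hat\tau_{\mathsf{aipw}}=\frac1n\sum_{i=1}^n\Big\{\hat f_i+\frac{t_i}{q_i}(y_i-\hat f_i)\Big\}=\bar\tau+\frac1n z^\top(y-\hat f).$$
Its bias given the pilot is
$$\frac1n\sum_{i=1}^n\Big(\frac{\pi_i^{\mathcal P}}{q_i}-1\Big)(y_i-\hat f_i).\tag{1}$$
This is the product of a propensity residual and an outcome residual, which is the quantity that HOIF corrections estimate. In Section 3 of Zhao et al. (2024), the first factor is identically zero. Here it is not, and no choice of $q$ makes it so. Under matched pairs, for instance, the partner of each treated pilot unit has $\pi_i^{\mathcal P}=0$.

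There is also a variance problem. The matrix $\operatorname{cov}(t\mid\mathcal P)$ may have large eigenvalues in directions that depend on the pilot, and $\hat f-f$ may point in those directions.

### The Role of HOIF

We handle the variance by conditioning on more information, and then estimate the resulting bias. The first two lemmas hold for every design.

**Lemma 2.** *For every $\Lambda>0$, the analyst can draw a finite-valued label $\theta$, from a law determined by $(t,J)$ and the design, such that*
$$\operatorname{cov}(t\mid\mathcal P,\theta)\preceq\Lambda\mathbf I\ \text{ almost surely},\qquad I(\theta;t\mid\mathcal P)\le\frac{n}{8\Lambda}.$$

**Lemma 3.** *Let $\epsilon\in(0,1]$. Every finite-valued label with $I(\theta;t\mid\mathcal P)\le\epsilon^2k$ satisfies*
$$\mathbb E\|\mathbb E(t\mid\mathcal P,\theta)-\pi^{\mathcal P}\|^2\le\epsilon n.$$

Lemma 2 is related to the measure decompositions of Eldan (2020). Its proof is the cluster-splitting argument of rate–distortion theory (Rose, 1994). Lemma 3 is a variant of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and is the reason for the random pilot size.

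Take $\Lambda=1/(8\epsilon^2\rho)$, so that both lemmas apply, and put
$$\mathcal G=(\mathcal P,\theta),\qquad m=\mathbb E(z\mid\mathcal G).$$
The bias of $\hat\tau_{\mathsf{aipw}}$ given $\mathcal G$ is $n^{-1}m^\top(y-\hat f)$, and its only unknown part is $m^\top y$. The vector $m$ is small, but it depends on the assignment in a complicated way. It also loads on units that, given $\mathcal G$, are certainly untreated. The next lemma shows that $m^\top y$ can be estimated regardless.

**Lemma 4.** *Let Assumption 1 hold. Let $u\in[-1,1]^n$ be a finite-valued random vector whose joint law with $t$ is known but otherwise arbitrary. There are weights $\delta=\delta(t,u)$, vanishing outside $T$, such that $\mathbb E\delta=\mathbb Eu$ and, for all $y\in[-B,B]^n$,*
$$\mathbb E\{(\delta-u)^\top y\}^2\le C_\eta B^2\Big\{\big(n\,\mathbb E\|u\|^2\big)^{1/2}+(1+\lambda)^2\Big\}.$$

The weights come from the semidefinite program of Chen, Valiant and Valiant (2020), followed by a recentering. Those authors asked for interpretable properties of a sampling scheme that make its worst-case error small, and Lemma 4 supplies one. The proof adapts the PAC-Bayesian margin argument of McAllester (2003).

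Apply Lemma 4 to $u=\eta m/4$, multiply the weights by $4/\eta$, and call the result $\delta$. Our estimator is
$$\hat\tau_{\mathsf{adj}}=\hat\tau_{\mathsf{aipw}}-\widehat{\mathbb{IF}},\qquad \widehat{\mathbb{IF}}=\frac1n\big(\delta^\top y-m^\top\hat f\big).\tag{2}$$
The term $\widehat{\mathbb{IF}}$ does the job of the second-order $U$-statistic in Zhao et al. (2024). It is not itself a $U$-statistic, and it involves no projection onto a dictionary of covariates, so it leaves no truncation bias. The quantities $\theta$, $m$ and $\delta$ depend on neither the outcomes nor the learner.

## 4 HOIF-Motivated Adjustment beyond CRE: Theoretical Results

### 4.1 Statistical Properties under an Arbitrary Learner

Let $\Omega^*=\mathbb E\operatorname{cov}(z\mid\mathcal G)$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $k$, every $\epsilon\in(0,1]$, every working propensity $q$ and every learner.*

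1. *The estimator is exactly unbiased: $\mathbb E\hat\tau_{\mathsf{adj}}=\bar\tau$.*

2. *For every fixed $f\in\mathbb R^n$,*
$$\mathsf{sd}(\hat\tau_{\mathsf{adj}})\le\frac{\|y-f\|_{\Omega^*}}{\sqrt n}+C_\eta\Big[\frac{r(f)}{\epsilon\sqrt\rho}+B\{\ell(q)+\epsilon\}^{1/4}+B\,\frac{1+\lambda}{\sqrt n}\Big].\tag{3}$$

3. *We have $\Omega^*\preceq\mathbb E\operatorname{cov}(t/q\mid\mathcal P)$ and $\Omega^*\preceq2(\eta^2\epsilon^2\rho)^{-1}\mathbf I$. In particular, for $q=\pi$ the first term in (3) is at most $\mathsf{sd}\{\tilde\tau(f)\}$.*

Suppose that $r(f)\to0$ for each fixed $\rho$, at any rate, and let $\rho$ and $\epsilon$ tend to zero slowly enough. With $q=q^*$, the bracket in (3) then vanishes under every design satisfying Assumption 1. With $q=\pi$, it vanishes whenever
$$\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \ell(\pi)=0,\qquad\text{where }k=\lceil\rho n\rceil.\tag{4}$$
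By Lemma 1, condition (4) holds in Examples 1 and 2.

Under (4), a suitable learner exists for every working model that is not too large. We say that classes $\mathcal F_n\subseteq[-B,B]^n$ have *entropy $o(n)$* if, for each $s>0$, they can be covered by $e^{o(n)}$ balls of radius $s\sqrt n$.

**Corollary 1.** *Let Assumption 1 and (4) hold, and let $\mathcal F_n$ have entropy $o(n)$. There are exactly unbiased estimators $\hat\tau$ such that, uniformly in $y\in[-B,B]^n$,*
$$\mathsf{sd}(\hat\tau)\le\inf_{f\in\mathcal F_n}\mathsf{sd}\{\tilde\tau(f)\}+o(1).$$

Including $0$ in $\mathcal F_n$ makes $\hat\tau$ asymptotically no worse than the unadjusted estimator. Every bounded class of pseudo-dimension $o(n)$ qualifies (Haussler, 1995), and so does any union of $e^{o(n)}$ classes whose pseudo-dimensions are uniformly $o(n)$. Examples are logistic regression with $p=o(n)$, and $d$-sparse logistic regression with $d\log(ep/d)=o(n)$. No condition is placed on the covariates.

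**Remark 1 (Average treatment effects).** Suppose that both $t$ and $1-t$ satisfy Assumption 1. Then the stacked vector $(t,1-t)$ satisfies it with $\eta/2$ in place of $\eta$, because at least half of any index set lies in one arm. The average treatment effect is the mean of the $2n$ stacked outcomes $(2y(1),-2y(0))$. Theorem 1 and Corollary 1 therefore apply to it, with (4) read for the stacked design.

**Remark 2 (Removing the analyst's randomness).** Averaging (2) over $(J,\theta)$ given $t$ yields a non-randomized estimator. It has the same mean and no larger variance.

### 4.2 An Efficiency Bound for Black-Box Adjustment

To compare adjustment rules, we follow Godambe and Joshi (1965) and average their design-based variances over a model for the outcomes.

**Assumption 3 (Independent outcomes).** The outcomes $y_i=f_i+\xi_i\in[-B,B]$ are independent, with means $f_i$ and variances $\sigma_i^2$. They are independent of the assignment and of the analyst's randomization.

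Under Assumption 3, expectations also average over $y$, including the one in $r(f)$. Define
$$\nu_{\mathsf{GJ}}=\frac1n\sum_{i=1}^n\sigma_i^2\Big(\frac1{\pi_i}-1\Big),\qquad \nu^*=\frac1n\sum_{i=1}^n\sigma_i^2\,\mathbb E\Big(\frac1{q_i^*}-1\Big).$$
The first quantity is the Godambe–Joshi bound, which $\tilde\tau(f)$ attains. The second is the corresponding bound for rules that must accommodate an arbitrary learner.

**Theorem 2.** *Under Assumption 3, let $\hat\tau$ be any adjustment rule that is bias-free and error-free at level $\beta$. Then, for every learner,*
$$n\,\mathbb E(\hat\tau-\bar\tau)^2\ge\nu^*-8B\beta/\eta .$$

**Proposition 1.** *Let Assumptions 1 and 3 hold. Suppose that $\rho$, $\epsilon$ and $\ell(q)$ tend to zero, and that $r(f)=o(\epsilon\sqrt\rho)$.*

1. *The rule $\hat\tau_{\mathsf{adj}}$ is bias-free and error-free at level $o(1)$, and*
$$n\,\mathbb E(\hat\tau_{\mathsf{adj}}-\bar\tau)^2=\nu^*+o(1).$$

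2. *Suppose also that $\epsilon^2k\to\infty$ and that, for some $c>0$, $\min_i\sigma_i^2\ge c$ and $\mathbb P(n-|T|\ge cn)\to1$. Then*
$$\frac{\sqrt n(\hat\tau_{\mathsf{adj}}-\bar\tau)}{\sqrt{\hat\nu}}\rightsquigarrow\mathcal N(0,1),\qquad \hat\nu=\frac1n\sum_{i=1}^n\frac{t_i(1-q_i)}{q_i^2}(y_i-\hat f_i)^2 .$$

The condition on $\ell(q)$ is automatic for $q=q^*$. Hence $\nu^*$ is attained under every design satisfying Assumption 1, and the Wald interval needs no central limit theorem for the design.

We now return to fixed outcomes and characterize the designs under which black-box adjustment is free.

**Theorem 3.** *Let Assumption 1 hold, let $\rho\to0$, and fix a nonnegative sequence $r_n=o(\sqrt\rho)$. The following are equivalent.*

1. *The leakage vanishes: $\ell(\pi)\to0$.*

2. *There are bias-free rules $\hat\tau$ such that*
$$\mathsf{sd}(\hat\tau)\le\mathsf{sd}\{\tilde\tau(f)\}+o(1),$$
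*uniformly over $y,f\in[-B,B]^n$ and over learners with $r(f)\le r_n$.*

**Remark 3 (The two bounds can differ).** Let $h$ be a uniformly random row of an $n\times n$ Hadamard matrix, multiplied by a random sign. Given $h$, treat the units independently with probabilities $1/2+h_i/4$. Assumption 1 holds with $\eta=1/4$ and $\lambda=0$, and the assignments are pairwise independent. If $\log n\ll k\ll n$, Hoeffding's inequality and a union bound show that the pilot identifies $h$ with probability tending to one. With $\sigma_i\equiv1$ we get $\nu_{\mathsf{GJ}}=1$, whereas $\nu^*\to\frac12(4+\frac43)-1=\frac53$. The efficiency bound is therefore not determined by first- and second-order assignment probabilities.

### 4.3 Sharpness and Comparison with Recent Proposals

Conditions on general designs are usually stated through assignment probabilities of low order. The next result shows that such conditions cannot deliver Corollary 1, and that $\lambda=o(\sqrt n)$ cannot be weakened to $\lambda=O(\sqrt n)$.

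**Proposition 2.** *In each case below there are a design with $\pi_i\equiv1/2$ and a class $\mathcal F_n\subseteq\{-1,1\}^n$ with $\log|\mathcal F_n|=o(n)$, such that every estimator, biased or not, satisfies*
$$\max_{y\in\mathcal F_n}n\,\mathbb E(\hat\tau-\bar\tau)^2\ge\frac12 .$$

1. *The sample size is a perfect square, and the design is a rerandomization of Bernoulli assignment with acceptance probability at least $2^{-\sqrt n}$. This design satisfies (4).*

2. *The assignments are $d$-wise independent, for any prescribed $2\le d=o(n)$.*

In both cases the oracle variance in Corollary 1 is zero for $y\in\mathcal F_n$. Table 1 places our results among recent proposals.

**Table 1.** Designs and adjustments covered by oracle-variance guarantees.

| Work | Design | Adjustment |
|---|---|---|
| Zhao et al. (2024); Lu et al. (2025b) | CRE | Linear, $p=o(n)$ |
| Gu et al. (2025) | Covariate-adaptive, fixed number of strata | Linear, $p=o(n)$ |
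| Su et al. (2023) | Bernoulli | Consistent learner |
| Lu et al. (2025a) | Bernoulli, CRE, stratified | Consistent learner |
| Chang (2023) | General, under moment conditions | Parametric, fixed $p$ |
| Theorem 1 | General, under joint positivity | Consistent learner |
| Corollary 1 | General, under joint positivity and (4) | Any class of entropy $o(n)$ |

## 5 Concluding Remarks

Sample splitting does not require a design that splits. The dependence between the training sample and the other units creates a second-order bias, and joint positivity suffices to estimate that bias to smaller order than the sampling error. The remaining price is determined by how much the training sample reveals about the treatment probabilities.

Three limitations should be noted. First, the construction uses conditional laws of the design, which may be expensive to compute. We have neither optimized the exponents in (3) nor studied the estimator numerically. Second, the lower bounds in Theorems 2 and 3 concern a learner fitted once on a uniformly drawn pilot, and a pilot tailored to the design could leak less. Proposition 2 has no such restriction. Third, for fixed outcomes we bound the variance but give no limit law. Even the unadjusted estimator need not be asymptotically normal under the designs considered here (Li et al., 2018).

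## Appendix A. Proofs of Lemmas in Section 3

The standard facts (F1)–(F3) are listed in Appendix C. We first record a consequence of Assumption 1. For any fixed set $A$,
$$e^{-|A\cap T|}\le2^{-|A\cap T|}=2^{-|A|}\sum_{A'\subseteq A}\mathbf 1\{A'\cap T=\emptyset\}.$$
The right side has mean at most $e^\lambda(1-\eta/2)^{|A|}$. Therefore
$$\mathbb E\exp\big(\eta|A|/2-|A\cap T|\big)\le e^\lambda.\tag{5}$$

### A.1 Proof of Lemma 1

Let $P$ be the design and $\mu$ the law of $t$ given $\mathcal P$. Given $J$, the mean of $\mathrm{KL}(\mu\|P)$ is the entropy of $t_J$. Hence $\mathbb E\,\mathrm{KL}(\mu\|P)\le2k$.

Fix a value of $\mathcal P$ and let $A=\{i:\pi_i^{\mathcal P}<\eta/4\}$. By (F1) and (5),
$$\frac\eta4|A|\le\frac\eta2|A|-\sum_{i\in A}\pi_i^{\mathcal P}\le\mathrm{KL}(\mu\|P)+\lambda .$$
Since $\|\pi^{\mathcal P}-q^*\|^2\le(\eta/4)^2|A|$, taking expectations proves the first claim.

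For the second claim, let $P_0$ be the sub-Gaussian design before conditioning, with mean $\pi^0$. Then $\mathrm{KL}(\mu\|P_0)\le\mathrm{KL}(\mu\|P)+\lambda$. Applying (F1) to $v^\top(t-\pi^0)$ with $v=(\pi^{\mathcal P}-\pi^0)/K^2$ gives
$$\|\pi^{\mathcal P}-\pi^0\|^2\le2K^2\,\mathrm{KL}(\mu\|P_0).$$
Finally, $\mathbb E\|\pi^{\mathcal P}-\pi\|^2\le\mathbb E\|\pi^{\mathcal P}-\pi^0\|^2$ because $\mathbb E\pi^{\mathcal P}=\pi$. ∎

### A.2 Proof of Lemma 2

For a law $\mu$ on $\{0,1\}^n$ with mean $\bar t(\mu)$ and Shannon entropy $H(\mu)$, put
$$F(\mu)=\|\bar t(\mu)\|^2+2\Lambda H(\mu).$$
Fix a value of $\mathcal P$ and let $\mu_0$ be the conditional law of $t$. Among all finite mixtures $\mu_0=\sum_{j\ge1}w_j\mu_j$ with $w_j>0$, choose one that maximizes $\sum_jw_jF(\mu_j)$. A maximizer exists because the graph of $F$ is a compact subset of a finite-dimensional space, so its convex hull is compact.

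Draw $\theta=j$ with probability $w_j\mu_j(t)/\mu_0(t)$. The law of $t$ given $\mathcal P$ and $\theta=j$ is then $\mu_j$.

Comparison with the trivial mixture gives
$$2\Lambda\Big\{H(\mu_0)-\sum_jw_jH(\mu_j)\Big\}\le\sum_jw_j\|\bar t(\mu_j)\|^2-\|\bar t(\mu_0)\|^2\le\frac n4 .$$
Averaging over $\mathcal P$ proves the information bound.

Now let $\mu=\mu_j$, and let $v$ be a unit eigenvector of its covariance matrix, with eigenvalue $\gamma$. For small $s$, define the laws
$$\mu_\pm(t)=\big[1\pm s\,v^\top\{t-\bar t(\mu)\}\big]\mu(t).$$
They average to $\mu$, and their means are $\bar t(\mu)\pm s\gamma v$. Their average entropy is
$$H(\mu)-\tfrac12\{\mathrm{KL}(\mu_+\|\mu)+\mathrm{KL}(\mu_-\|\mu)\}=H(\mu)-s^2\gamma/2+O(s^4).$$
Splitting $\mu$ into $\mu_+$ and $\mu_-$ thus changes the objective by $w_js^2(\gamma^2-\Lambda\gamma)+O(s^4)$. Maximality forces $\gamma\le\Lambda$. ∎

### A.3 Proof of Lemma 3

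Given $J$, order the remaining units uniformly at random, independently of $(t,\theta)$. Let $\mathcal P_j$ consist of $\mathcal P$, the first $j$ of these units, and their assignments. Put
$$a_j=\mathbb E(t\mid\mathcal P_j),\qquad b_j=\mathbb E(t\mid\mathcal P_j,\theta),\qquad L=\lceil\epsilon k\rceil.$$
Note that $N+L\le n$.

At each step, the next unit is uniform among at most $n$ unrevealed units. The vector $b_j-a_j$ vanishes on the revealed ones. The chain rule and Pinsker's inequality therefore give
$$\epsilon^2k\ge I(\theta;t\mid\mathcal P)\ge\sum_{j=0}^{L-1}I(\theta;\mathcal P_{j+1}\mid\mathcal P_j)\ge\frac2n\sum_{j=0}^{L-1}\mathbb E\|b_j-a_j\|^2 .$$
So some $j<\epsilon k$ has $\mathbb E\|b_j-a_j\|^2\le\epsilon n/2$.

Let $\Phi(s)=\mathbb E\|\mathbb E(t\mid S,t_S)\|^2$, where $S$ is an independent uniform set of $s$ units. The function $\Phi$ is nondecreasing, and its total increase is at most $n/4$. Any given increment of $\Phi$ lies between $N$ and $N+j$ with probability at most $j/k$. Hence
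$$\mathbb E\|a_j\|^2-\mathbb E\|a_0\|^2=\mathbb E\{\Phi(N+j)-\Phi(N)\}\le\epsilon n/4 .$$
Conditional expectations are orthogonal projections, so
$$\mathbb E\|b_0-a_0\|^2\le\mathbb E\|b_j\|^2-\mathbb E\|a_0\|^2=\mathbb E\|b_j-a_j\|^2+\mathbb E\|a_j\|^2-\mathbb E\|a_0\|^2\le\epsilon n.$$
This is the claim. ∎

### A.4 Proof of Lemma 4

By scaling, take $B=1$.

*Step 1: duality.* Let $\mathcal S=\{\Gamma\succeq0:\max_i\Gamma_{ii}\le1\}$, which contains $yy^\top$ for every $y\in[-1,1]^n$. The weight functions $\delta(t,u)$ that vanish outside $T$ form a finite-dimensional space. By (F2),
$$R:=\min_\delta\max_{\Gamma\in\mathcal S}\mathbb E\|\delta-u\|_\Gamma^2=\max_{\Gamma\in\mathcal S}\mathbb E\min_{\delta:\,\delta_{T^c}=0}\|\delta-u\|_\Gamma^2 .$$
The outer minimum is attained, since the choice $\Gamma=\mathbf I$ shows that its objective is coercive.

Fix $\Gamma\in\mathcal S$. For given $(t,u)$, let $\Delta=\delta-u$ at an inner minimizer. The first-order condition is $(\Gamma\Delta)_T=0$, so $\|\Delta\|_\Gamma^2=-u^\top\Gamma\Delta$. If this is positive, put $a=\Gamma^{1/2}\Delta/\|\Delta\|_\Gamma$. Otherwise put $a=0$. In both cases, $v=\Gamma^{1/2}a$ satisfies
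$$\|a\|\le1,\qquad v_T=0,\qquad\|\Delta\|_\Gamma=|u^\top v| .\tag{6}$$
The rows $\phi_i$ of $\Gamma^{1/2}$ have norm at most one, so $|v_i|=|\phi_i^\top a|\le1$.

*Step 2: such a vector $v$ has few large entries.* For $h\in[n^{-1/2},1]$, let $M(h)=\#\{i:|v_i|>h\}$, and define $\omega>0$ by
$$\frac1{2\omega^2}=\frac{1+\log(nh^2)}{h^2}.$$
For $x\in\mathbb R^n$ let $A_x=\{i:|\phi_i^\top x|>h\}$. Write $Q_a=\mathcal N(a,\omega^2\mathbf I)$, and put
$$Z_h=\int\exp\big(\eta|A_x|/2-|A_x\cap T|-\lambda\big)\,dQ_0(x).$$
This variable does not involve $a$, and $\mathbb EZ_h\le1$ by (5). For each realized $(t,u)$, (F1) gives
$$\int\big(\eta|A_x|/2-|A_x\cap T|\big)\,dQ_a(x)\le\frac1{2\omega^2}+\lambda+\log Z_h .$$

Under $Q_a$, the variable $\phi_i^\top x$ is Gaussian with mean $v_i$ and variance at most $\omega^2$. If $|v_i|>h$, then $i\in A_x$ with probability at least $1/2$. If $i\in T$, then $v_i=0$, and $i\in A_x$ with probability at most $\exp\{-h^2/(2\omega^2)\}\le1/(nh^2)$. It follows that
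$$M(h)\le\frac4\eta\cdot\frac{2+\log(nh^2)}{h^2}+\frac4\eta\big(\lambda+\log_+Z_h\big).\tag{7}$$

*Step 3: summing over levels.* The sum of $|u_i|$ over a set of $s$ indices is at most $\psi(s)=\min(\|u\|_4s^{3/4},s)$. The function $\psi$ is nondecreasing and concave with $\psi(0)=0$, hence subadditive. Write $|v_i|=\int_0^1\mathbf 1\{|v_i|>h\}\,dh$. For $h<n^{-1/2}$ bound the number of indices by $n$, and for larger $h$ use (7). This gives
$$|u^\top v|\le\|u\|_4\,n^{1/4}+\|u\|_4\int_{n^{-1/2}}^\infty\Big\{\frac4\eta\cdot\frac{2+\log(nh^2)}{h^2}\Big\}^{3/4}dh+\frac4\eta(\lambda+\bar Z),$$
where $\bar Z=\int_{n^{-1/2}}^1\log_+Z_h\,dh$.

The substitution $h=s/\sqrt n$ shows that the middle integral is at most $C_\eta n^{1/4}$. Markov's inequality gives $\mathbb P(\log_+Z_h>s)\le e^{-s}$, so $\mathbb E\bar Z^2\le2$. Also $\|u\|_4^2\le\|u\|$, because $|u_i|\le1$. Squaring, taking expectations and using (6), we obtain
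$$R\le C_\eta\Big\{\big(n\,\mathbb E\|u\|^2\big)^{1/2}+(1+\lambda)^2\Big\}.$$

*Step 4: exact unbiasedness.* Let $\delta^0$ attain $R$, and put $b=\mathbb E(\delta^0-u)$. Taking $y=\operatorname{sign}(b)$ and applying Jensen's inequality shows that $\|b\|_1\le\sqrt R$. The weights $\delta=\delta^0-tb/\pi$ vanish outside $T$ and have mean $\mathbb Eu$. Moreover $|(tb/\pi)^\top y|\le\sqrt R/\eta$ for all $y\in[-1,1]^n$. Hence $\mathbb E\{(\delta-u)^\top y\}^2\le(1+1/\eta)^2R$. ∎

## Appendix B. Proofs of Theorems in Section 4

### B.1 Proofs of Results in Section 4.1

**Proof of Theorem 1.** The vector $q$ is a function of $\mathcal P$ with entries at least $\eta/4$. Lemma 2 therefore gives
$$\operatorname{cov}(z\mid\mathcal G)\preceq\frac{16\Lambda}{\eta^2}\mathbf I=\frac{2}{\eta^2\epsilon^2\rho}\mathbf I.\tag{8}$$
Together with the law of total variance, this proves part 3.

Next, $m=\{\mathbb E(t\mid\mathcal G)-q\}/q$, so $|m_i|\le4/\eta$. By Lemma 3 and orthogonality,
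$$\mathbb E\|m\|^2\le\frac{16}{\eta^2}\Big\{\mathbb E\|\mathbb E(t\mid\mathcal G)-\pi^{\mathcal P}\|^2+\mathbb E\|\pi^{\mathcal P}-q\|^2\Big\}\le\frac{16n}{\eta^2}\{\epsilon+\ell(q)\}.\tag{9}$$
Lemma 4 then gives $\mathbb E\delta=\mathbb Em$ and
$$\mathbb E\{(\delta-m)^\top y\}^2\le C_\eta B^2\big[n\{\ell(q)+\epsilon\}^{1/2}+(1+\lambda)^2\big].\tag{10}$$

By (2),
$$n(\hat\tau_{\mathsf{adj}}-\bar\tau)=(z-m)^\top(y-f)+(z-m)^\top(f-\hat f)-(\delta-m)^\top y.\tag{11}$$
For fixed $y$, the fit $\hat f$ is a function of $\mathcal G$, and $\mathbb E(z-m\mid\mathcal G)=0$. All three terms in (11) thus have mean zero, which proves part 1.

The first term has second moment $\|y-f\|_{\Omega^*}^2$. By (8), the second has second moment at most $2nr(f)^2/(\eta^2\epsilon^2\rho)$. The third is bounded in (10). Minkowski's inequality gives (3). ∎

**Proof of Corollary 1.** Take $q=\pi$. Fix $\rho\in(0,1/3)$ and $\epsilon,s\in(0,1]$, and let $k=\lceil\rho n\rceil$. Below, constants may depend on $(\rho,\epsilon,s,\eta,B)$, and all bounds are uniform in $y$.

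The matrix $W=\Omega^*+s\mathbf I$ has bounded operator norm by Theorem 1. Choose a net $\mathcal F'\subseteq\mathcal F_n$ of radius $o(\sqrt n)$ with $\log|\mathcal F'|=o(n)$. Put
$$\hat y_i=\frac nN\mathbf 1\{i\in J\}\frac{t_iy_i}{\pi_i},$$
so that $\mathbb E\hat y=y$. Let $\hat f$ and $f$ be the projections of $\hat y$ and $y$ onto the convex hull of $\mathcal F'$ in the norm $\|\cdot\|_W$. Then $\hat f$ is a learner.

Projections onto a convex set satisfy $\|\hat f-f\|_W^2\le(\hat f-f)^\top W(\hat y-y)$. Therefore
$$s\,\mathbb E\|\hat f-f\|^2\le\mathbb E\max_{g\in\mathcal F'}g^\top W(\hat y-ty/\pi)+\mathbb E\max_{g\in\mathcal F'}g^\top W(zy).\tag{12}$$

Given $(t,N)$, each variable in the first maximum has the form $\sum_ic_i(\mathbf 1\{i\in J\}-N/n)$ with $\|c\|=O(\sqrt n)$. By (F3), the first term in (12) is $O\{(n\log|\mathcal F'|)^{1/2}\}=o(n)$.

Let $g^*=g^*(t)$ attain the second maximum. Conditioning on $g^*$ bounds the second term by
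$$O(\sqrt n)\,\big\{\mathbb E\|\mathbb E(t\mid g^*)-\pi\|^2\big\}^{1/2}.$$
Draw an auxiliary pilot $\mathcal P'$ with fixed fraction $\rho'$, and let $\ell'$ be its leakage. Fix $\epsilon'\in(0,1]$. The label $g^*$ has entropy $o(n)$, so Lemma 3 applies for large $n$ and gives
$$\mathbb E\|\mathbb E(t\mid g^*)-\pi\|^2\le\mathbb E\|\mathbb E(t\mid\mathcal P',g^*)-\pi\|^2\le n(\epsilon'+\ell').$$
Since $\epsilon'$ and $\rho'$ are arbitrary, (4) shows that the left side is $o(n)$. Thus both terms in (12) are $o(n)$, and $r(f)\to0$.

By the definition of $f$ and because $\Omega^*\preceq\Omega$,
$$\|y-f\|_{\Omega^*}\le\inf_{g\in\mathcal F_n}\|y-g\|_W+o(\sqrt n)\le\inf_{g\in\mathcal F_n}\|y-g\|_\Omega+2B\sqrt{sn}+o(\sqrt n).$$
Theorem 1 now gives
$$\mathsf{sd}(\hat\tau_{\mathsf{adj}})\le\inf_{g\in\mathcal F_n}\mathsf{sd}\{\tilde\tau(g)\}+2B\sqrt s+C_\eta B\{\ell(\pi)+\epsilon\}^{1/4}+o(1).$$
By (4), letting $\rho$, $\epsilon$ and $s$ tend to zero slowly enough finishes the proof. ∎

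### B.2 Proofs of Results in Section 4.2

**Proof of Theorem 2.** Put $D=n(\hat\tau-\bar\tau)$. We may assume that $\mathbb ED^2<\infty$.

For fixed $y$, let $b(\mathcal P,y,g)$ be the mean of $D$ given $\mathcal P$ when the fit is $g$. Compare two learners. One always returns $g'$. The other returns $g$ at a single value of $\mathcal P$, and $g'$ at all other values. The rule is unbiased for both, so $b(\mathcal P,y,g)=b(\mathcal P,y,g')$ at every value of positive probability.

Hence the conditional bias $b=b(\mathcal P,y)$ does not depend on the learner. Taking $g=y$ and applying Jensen's inequality gives $\mathbb E(b^2\mid y)\le n\beta^2$.

Write $q=q^*$, and define
$$S=\sum_i\Big(\frac{t_i}{q_i}-1\Big)\xi_i=S_1-S_2,\qquad S_1=\sum_i\Big(\frac1{q_i}-1\Big)\xi_i,\qquad S_2=\sum_i\frac{1-t_i}{q_i}\xi_i .$$
The variable $S_1$ is a function of $(\mathcal P,y)$, and $\mathbb ES_1^2\le16nB^2/\eta^2$. Therefore
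$$|\mathbb E(DS_1)|=|\mathbb E(bS_1)|\le4nB\beta/\eta .$$

The variable $S_2$ involves only unobserved noise, so $\mathbb E(\hat\tau S_2)=0$. Therefore
$$\mathbb E(DS_2)=-\mathbb E(n\bar\tau S_2)=-\sum_i\sigma_i^2\,\mathbb E\frac{1-\pi_i^{\mathcal P}}{q_i}.$$

Finally,
$$\mathbb ES^2=\sum_i\sigma_i^2\,\mathbb E\Big(\frac{\pi_i^{\mathcal P}}{q_i^2}-\frac{2\pi_i^{\mathcal P}}{q_i}+1\Big).\tag{13}$$
Combining these with $D^2\ge2DS-S^2$ gives
$$\mathbb ED^2\ge\sum_i\sigma_i^2\,\mathbb E\Big(\frac2{q_i}-\frac{\pi_i^{\mathcal P}}{q_i^2}-1\Big)-\frac{8nB\beta}\eta .$$
Since $\pi_i^{\mathcal P}\le q_i$, the sum is at least $n\nu^*$. ∎

**Proof of Proposition 1.** The rule is bias-free by Theorem 1. Taking $f=y$ and $\hat f\equiv y$ in (3) shows that it is error-free at level $o(1)$.

The outcomes are independent of $(t,\mathcal G)$, so (8)–(11) hold conditionally on $y$. Also $\mathbb E(m^\top\xi)^2\le B^2\mathbb E\|m\|^2=o(n)$ by (9). Hence
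$$\mathbb E\big\{n(\hat\tau_{\mathsf{adj}}-\bar\tau)-z^\top\xi\big\}^2=o(n).\tag{14}$$

The second moment of $z^\top\xi$ is given by (13) with the present $q$. The summand in (13) is Lipschitz in $(\pi_i^{\mathcal P},q_i)$ on $[0,1]\times[\eta/4,1]$, and it equals $1/q_i^*-1$ when both arguments equal $q_i^*$. Since $\ell(q)$ and $\ell(q^*)$ tend to zero, $\mathbb E(z^\top\xi)^2=n\nu^*+o(n)$. This proves part 1.

For part 2, let $s_n^2=n^{-1}\sum_iz_i^2\sigma_i^2$. Untreated units have $z_i=-1$, so $s_n^2\ge c^2$ with probability tending to one. Given $(t,J)$, the variable $z^\top\xi$ is a sum of independent, uniformly bounded, centered terms. The Berry–Esseen theorem gives $z^\top\xi/(\sqrt n s_n)\rightsquigarrow\mathcal N(0,1)$.

It remains to show that $\hat\nu-s_n^2\to0$ in probability. We have $t_i(1-q_i)/q_i^2=z_i^2+z_i$. Using $r(f)\to0$, and then Chebyshev's inequality given $(t,J)$,
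$$\hat\nu=\frac1n\sum_i(z_i^2+z_i)\xi_i^2+o_{\mathbb P}(1)=s_n^2+\frac1n\sum_iz_i\sigma_i^2+o_{\mathbb P}(1).$$
Write $z=(z-m)+m$. By (8) and (9), the middle term has second moment $O\{(\epsilon^2k)^{-1}+\epsilon+\ell(q)\}=o(1)$. Together with (14), this proves the claim. ∎

**Proof of Theorem 3.** Suppose that statement 1 holds. Choose $\epsilon\to0$ with $r_n/(\epsilon\sqrt\rho)\to0$. Theorem 1 with $q=\pi$ gives statement 2.

Conversely, suppose that statement 2 holds. Taking $f=y$ and $\hat f\equiv y$ shows that the rules are error-free at level $o(1)$.

Now take $f=0$ and $\hat f\equiv0$, and let the $y_i$ be independent and uniform on $\{-B,B\}$. The average of $\mathsf{sd}\{\tilde\tau(0)\}^2$ over $y$ is $\nu_{\mathsf{GJ}}$, which is bounded. Statement 2 therefore gives $n\,\mathbb E(\hat\tau-\bar\tau)^2\le\nu_{\mathsf{GJ}}+o(1)$. By Theorem 2, $\nu^*\le\nu_{\mathsf{GJ}}+o(1)$.

On the other hand,
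$$\frac1{q_i^*}-\frac1{\pi_i}=\frac{\pi_i-q_i^*}{\pi_i^2}+\frac{(q_i^*-\pi_i)^2}{\pi_i^2q_i^*},\qquad \mathbb E(\pi_i-q_i^*)=\mathbb E(\pi_i^{\mathcal P}-q_i^*).$$
Since $\ell(q^*)\to0$ by Lemma 1,
$$\nu^*-\nu_{\mathsf{GJ}}\ge B^2\Big\{\frac1n\mathbb E\|q^*-\pi\|^2-\frac{\ell(q^*)^{1/2}}{\eta^2}\Big\}=B^2\ell(\pi)-o(1).$$
Hence $\ell(\pi)\to0$. ∎

### B.3 Proof of the Result in Section 4.3

**Proof of Proposition 2.** In both cases we bound the Bayes risk when $y$ is uniform on $\mathcal F_n$ and independent of $t$.

*Case 1.* Divide the units into $\sqrt n$ strata of size $\sqrt n$. Assign by fair coins, and accept if and only if some stratum lies entirely in one arm. The acceptance probability is at least $2^{-\sqrt n}$. Symmetry gives $\pi_i=1/2$, and Lemma 1 gives (4).

Let $\mathcal F_n$ consist of the $2^{\sqrt n}$ sign vectors that are constant on strata. By symmetry, some stratum is entirely untreated with probability at least $1/2$. Its sign is then independent of the data and of the other signs. The posterior variance of $\bar\tau$ on this event is at least $(\sqrt n/n)^2=1/n$, so the Bayes risk is at least $1/(2n)$.

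*Case 2.* Let $L$ be the least integer with $2^L>\sum_{j<d}\binom{n-1}{j}$, so that $L=O\{d\log(en/d)\}=o(n)$. By the greedy Gilbert–Varshamov construction, there are $a_1,\dots,a_n\in\mathbb F_2^L$ of which any $d$ are linearly independent. Let
$$\mathcal F_n=\big\{\big((-1)^{a_i^\top x}\big)_{i\le n}:x\in\mathbb F_2^L\big\}.$$
This is a group under entrywise multiplication, and the coordinates of a uniform element are $d$-wise independent fair signs. Let the design draw $2t-1$ uniformly from $\mathcal F_n$.

Given $t$, the map $y\mapsto(2t-1)y$ preserves the prior and the observed outcomes. It reverses the sign of $U=\sum_{i\notin T}y_i$. The posterior mean of $U$ is therefore zero. By pairwise independence of the $y_i$, the Bayes risk is
$$\frac{\mathbb EU^2}{n^2}=\frac{\mathbb E(n-|T|)}{n^2}=\frac1{2n}.$$
This completes the proof. ∎

## Appendix C. Preparatory Technical Results

**(F1) Donsker–Varadhan inequality.** For probability measures $Q$ and $Q'$ and a bounded measurable function $g$,
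$$\int g\,dQ'\le\mathrm{KL}(Q'\|Q)+\log\int e^g\,dQ.$$

**(F2) Minimax theorem (Sion, 1958).** Let $\mathcal D$ be a convex set and $\mathcal S$ a compact convex set, both finite-dimensional. If $G$ is continuous, convex in its first argument and concave in its second, then $\inf_{\mathcal D}\max_{\mathcal S}G=\max_{\mathcal S}\inf_{\mathcal D}G$.

**(F3) Sampling without replacement.** The indicators of a uniform subset $J$ of fixed size $N$ are negatively associated (Joag-Dev and Proschan, 1983). Apply Hoeffding's lemma separately to the positive and the negative coefficients, and then the Cauchy–Schwarz inequality. This gives
$$\mathbb E\exp\Big\{\sum_ic_i\big(\mathbf 1\{i\in J\}-N/n\big)\Big\}\le\exp(\|c\|^2/4).$$
Consequently, the maximum of $M$ such sums, each with $\|c\|\le c_0$, has mean at most $c_0\sqrt{\log M}$.
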